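\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\ZZ{\mathbb{Z}}
\def\Ind{\mathbb{I}}
\def\F{{\cal F}}
\def\B{{\cal B}}
\def\X{{\cal X}}
\def\LL{{\cal L}_\alpha}
\def\a{\alpha}
\def\b{\beta}
\def\g{\gamma}
\def\o{\omega}
\def\O{\Omega}
\def\e{\varepsilon}
\def\w{\widehat}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\dist{\operatorname{dist}}
\def\pf#1{\par\medskip{\em Proof of #1.}}

\title{On the Kolmogorov--Krein criterion for non-decaying signals of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies prediction of the outputs of a stable, possibly non-causal, filter whose inputs are arbitrary deterministic signals of growth $O(|t|^\a)$, $\a\ge0$. If the impulse response has a finite absolute moment of order $\b>\a+1/2$, then the outputs are uniformly predictable by causal convolutions if and only if Krein's logarithmic integral of the transfer function diverges. The exponent $\a+1/2$ is exact. For $\b=\a+1/2$, the criterion fails, but vanishing of the transfer function on a set of positive measure still ensures predictability. For $\a\le\b<\a+1/2$, predictability can fail even when the transfer function vanishes outside a set of arbitrarily small density. In this last range no criterion in terms of the amplitude response exists: of two filters with the same amplitude response, one can be predictable and the other not.
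\end{abstract}

\section{Introduction}

The paper asks how much spectrum degeneracy is needed to predict a deterministic signal that does not decay, or grows polynomially, as $t\to\pm\infty$.

For stationary processes the answer is classical. White noise passed through a filter with transfer function $K$ can be predicted linearly with zero error if and only if
\begin{equation}\label{Krein}
\int_{-\infty}^\infty\frac{\log|K(\o)|}{1+\o^2}\,d\o=-\infty .
\end{equation}
This is the Kolmogorov--Krein criterion \cite{Krein,DM}. The same condition governs deterministic inputs of finite energy. It involves only the amplitude response $|K|$, and it needs no regularity of $K$. Both features rest on Plancherel's theorem, which is not available for inputs that are merely bounded.

Dokuchaev has developed pathwise counterparts of this criterion. In \cite{D17}, signals from $L_2(\R)$ whose spectrum vanishes like $\exp(-c|\o|^{-q})$ were shown to be predictable for $q>1$ and not for $q<1$; the case $q=1$ was left open. Bounded sequences were treated in \cite{D23}. The paper \cite{D24}, which is our starting point, sets up transfer functions for signals of growth $O(|t|^\a)$ and gives predictors for the degeneracy $\exp(-c/\o^2)$ when $\a<1/2$. These results concern particular degeneracies, and they do not show whether (\ref{Krein}) is the right condition for non-decaying signals.

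In dual form, the question is whether the one-sided translates of a function span a translation invariant subspace of a weighted $L_1$ space. Makarov \cite{M1} proved that the logarithmic integral decides the analogous question in the space $C^\infty$ on the circle. He also showed \cite{M2} that it does not do so in $C^n$, Sobolev and H\"older spaces, when the function is only required to belong to the space itself. Abakumov, El-Fallah, Kellay and Ransford \cite{AEKR} gave sufficient conditions in the harmonic Dirichlet space, for squares of functions with smooth modulus and for H\"older functions with a non-Carleson zero set. Related results for weighted $\ell_p$ spaces are in \cite{LeM}.

The present paper finds, for every rate of growth $\a\ge0$, the exact range of moments $\b$ of the impulse response for which the criterion is valid. The answer is as follows (Section \ref{SecM}).
\begin{center}
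\begin{tabular}{l|c|c}
 & (\ref{Krein}) implies & $K=0$ on a set of positive\\
 & predictability & measure implies predictability\\ \hline
$\b>\a+1/2$ & yes & yes\\
$\b=\a+1/2$ & no & yes\\
$\a\le\b<\a+1/2$ & no & no
\end{tabular}
\end{center}
Condition (\ref{Krein}) is necessary in all three cases. In the last case we also show that predictability depends on the phase of $K$, so that no other condition on $|K|$ can replace (\ref{Krein}). This is similar in spirit to the theorem of Lev and Olevskii \cite{LO} that zero sets do not determine cyclicity in $\ell_p$ for $1<p<2$. Section \ref{SecA} gives applications to single point degeneracy and to discrete time. All proofs are in Section \ref{SecP}.

Several ideas in the proofs are borrowed. The exponent $1/2$ enters through an $L_2$ estimate of the kind used in the Beurling--Pollard theorem on spectral synthesis, and products of lacunary dilates of an oscillating function are familiar from examples of non-synthesis; see \cite{Kahane} for both. Estimating an analytic function on a smooth subdomain is a standard device in the theory of Beurling--Carleson sets; see, e.g., \cite{Kor}. Repeated correction by functions with small support and small Fourier coefficients goes back to Menshov; see \cite{KO} for a one-sided use.

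\subsection*{Some notations}

We write $\Ind$ for the indicator function, $\ast$ for convolution, $|I|$ for the length of an interval, and $e(\o):=e^{2\pi i\o}$. Let $\C^+:=\{\Im z>0\}$, and let $H^p$ be the Hardy spaces on $\C^+$. The letter $C$ stands for constants that may change from line to line.

The Fourier transform of a finite complex measure $k$ on $\R$ is
\[
K(\o)=(\F k)(\o):=\int e^{i\o t}\,k(dt).
\]
The sign is chosen so that causal signals correspond to functions analytic on $\C^+$. For $\b\ge0$, let $\B_\b$ be the Banach algebra of all $K=\F k$ with
\[
\|K\|_\b:=\int(1+|t|)^\b\,|k|(dt)<+\infty .
\]
Throughout, $\a\ge0$ and $\rho(t):=(1+|t|)^{-\a}$. We denote by $\LL$ the space of signals $u:\R\to\C$ with $\|u\|_{\LL}:=\|\rho u\|_{L_\infty(\R)}<+\infty$. Note that $\|k\ast u\|_{\LL}\le\|K\|_\a\|u\|_{\LL}$.

\section{Predictability of unbounded signals}

For a transfer function $K=\F k\in\B_\a$, let
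\[
\X(K,\a):=\{k\ast u:\ \|u\|_{\LL}\le1\}.
\]
These are the signals of growth $O(|t|^\a)$ with the spectrum degeneracy prescribed by $K$. The following notion is modelled on the one used in \cite{D17,D24}.

\begin{definition}\label{defP}
The class $\X(K,\a)$ is predictable if, for every kernel $h$ with $\rho^{-1}h\in L_1(\R)$ and every $\e>0$, there is a smooth kernel $\w h$ with compact support in $(0,+\infty)$ such that
\[
\sup_{t\in\R}\rho(t)\,|(h\ast x)(t)-(\w h\ast x)(t)|\le\e\qquad\forall x\in\X(K,\a).
\]
\end{definition}

For example, $(h\ast x)(t)$ may be $\int_t^\infty e^{t-s}x(s)\,ds$, whereas $(\w h\ast x)(t)$ uses only a finite part of the past.

\begin{proposition}\label{propU}
Let $K\in\B_\a$.
\begin{itemize}
\item[(i)] The class $\X(K,\a)$ is predictable if and only if it contains no non-zero signal that vanishes a.e.\ on $(-\infty,0)$.
\item[(ii)] If $\X(K,\a)$ is predictable, then (\ref{Krein}) holds.
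\end{itemize}
\end{proposition}

By (i), a class that is not predictable contains two different signals with the same past. Hence the negative results below apply to non-linear methods as well.

\section{The range of validity of the Kolmogorov--Krein criterion}\label{SecM}

\subsection{Filters above the critical exponent}

\begin{theorem}\label{Th1}
Let $\b>\a+1/2$ and $K\in\B_\b$. Then $\X(K,\a)$ is predictable if and only if (\ref{Krein}) holds.
\end{theorem}

No assumption is made on the zero set of $K$ or on the way in which the integral diverges.

\subsection{Filters at the critical exponent}

\begin{theorem}\label{Th2}
Let $\b=\a+1/2$.
\begin{itemize}
\item[(i)] If $K\in\B_\b$ vanishes on a set of positive measure, then $\X(K,\a)$ is predictable.
\item[(ii)] There is $K\in\B_\b$ satisfying (\ref{Krein}) such that $\X(K,\a)$ is not predictable.
\end{itemize}
\end{theorem}

\subsection{Filters below the critical exponent}

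\begin{theorem}\label{Th3}
Let $\a\le\b<\a+1/2$ and $\e>0$. There is a function $K(\o)=\sum_{n\in\ZZ}k_ne^{in\o}$ in $\B_\b$ with the following properties.
\begin{itemize}
\item[(i)] The set $\{\o\in[0,2\pi]:\ K(\o)\ne0\}$ has measure at most $\e$.
\item[(ii)] For every $T\in\ZZ$ and every sequence $(r_n)_{n\le T}$ with $r_n=O(|n|^{-1/2})$ as $n\to-\infty$, there is a sequence $u_n=O((1+|n|)^\a)$ such that $\sum_lk_{n-l}u_l=r_n$ for all $n\le T$.
\end{itemize}
In particular, $\X(K,\a)$ is not predictable.
\end{theorem}

For $\a=0$, this is a stable filter that rejects all frequencies outside a set of arbitrarily small density. Yet a bounded input can keep its output equal to zero during the whole past, and then make it follow any prescribed finite sequence.

\begin{theorem}\label{Th4}
Let $\a\le\b<\a+1/2$. There are $K_1,K_2\in\B_\b$ with $|K_1(\o)|=|K_2(\o)|$ for all $\o\in\R$ such that $\X(K_2,\a)$ is predictable and $\X(K_1,\a)$ is not.
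\end{theorem}

\section{Applications to signal processing}\label{SecA}

\subsection{Spectrum degeneracy at a point}

\begin{corollary}\label{corP}
Let $c>0$, $q>0$, $\w\o\in\R$, and $K(\o)=\exp(-c|\o-\w\o|^{-q})$. For every $\a\ge0$, the class $\X(K,\a)$ is predictable if and only if $q\ge1$.
\end{corollary}

Up to normalization, the signals predicted in \cite{D24} are those that can be written, for every $\nu\in(0,1)$, as $x=k_\nu\ast u_\nu$ with $\|u_\nu\|_{\LL}\le1$ and $\F k_\nu=\exp(-c/((\o-\w\o)^2+\nu))$. As $\nu\to0$, the functions $\F k_\nu$ converge in $\B_\a$ to the function $K$ above with $q=2$. Taking a weak* limit point of $u_\nu$ shows that $x\in\X(K,\a)$. Thus these signals are predictable without the restriction $\a<1/2$.

\subsection{One-step prediction in discrete time}

Let $K(\o)=\sum_nk_ne^{in\o}\in\B_\a$, and let $x=k\ast u$ for sequences $u$ with $|u_n|\le(1+|n|)^\a$. The least worst-case error of estimating $x_0$ by a finite linear combination of $x_{-1},x_{-2},\dots$ is
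\[
\Delta_\a(K):=\inf\bigl\{\|pK\|_\a:\ p(\o)=1+p_1e^{i\o}+\dots+p_de^{id\o},\ d\ge1\bigr\}.
\]

\begin{corollary}\label{corD}
If such a $K$ belongs to $\B_\b$ with $\b>\a+1/2$, then $\Delta_\a(K)=0$ if and only if $\int_0^{2\pi}\log|K|\,d\o=-\infty$. For the function $K$ of Theorem \ref{Th3}, $\Delta_\a(K)>0$.
\end{corollary}

\section{Proofs}\label{SecP}

Besides basic facts on Hardy spaces, we use the following classical results.
\begin{itemize}
\item[(A)] (Remez.) If a polynomial of degree at most $m$ is bounded by $1$ on a subset of $[-1,1]$ of measure at least $1$, then its coefficients are bounded by $C_m$.
\item[(B)] (Luzin--Privalov; see \cite{Koosis}.) An analytic function on $\C^+$ with non-tangential limit $0$ on a set of positive measure is identically zero.
\item[(C)] (See \cite{CCW}.) If a real function $f\in C^j$, $j\ge1$, satisfies $f^{(j)}\ge1$ on an interval, then the part of this interval where $|f|\le t$ has measure at most $C_jt^{1/j}$.
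\item[(D)] (Van der Corput; see \cite{Stein}, Chapter VIII.) If $\phi$ is real, $j\ge2$, and $|\phi^{(j)}|\ge\lambda$ on an interval $I$, then $|\int_IAe^{i\phi}|\le C_j\lambda^{-1/j}(\sup_I|A|+\int_I|A'|)$.
\item[(E)] (Hoeffding.) A sum of $p$ independent centred complex random variables bounded by $1$ exceeds $t$ in modulus with probability at most $4e^{-t^2/(4p)}$.
\end{itemize}

\pf{Proposition \ref{propU}}
The space $\LL$ is dual to $\rho L_1(\R)$ under the pairing $(f,u)\mapsto(f\ast u)(0)$. Assume that the uniqueness property in (i) holds. If $u\in\LL$ annihilates $\w h\ast k$ for all $\w h\in C_c^\infty(0,+\infty)$, then $k\ast u$ vanishes on $(-\infty,0)$. Hence $k\ast u=0$, and $u$ annihilates $h\ast k$. By the Hahn--Banach theorem, there is $\w h$ such that $f:=(h-\w h)\ast k$ satisfies $\|\rho^{-1}f\|_{L_1}\le\e$. Since $\rho(t)|(f\ast u)(t)|\le\|\rho^{-1}f\|_{L_1}\|u\|_{\LL}$, the class is predictable. Conversely, if the class is predictable and $x$ in it vanishes on $(-\infty,0)$, then $(h\ast x)(0)=0$ for all $h$, so $x=0$.

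If (\ref{Krein}) fails, there is an outer function $Q\in H^1$ with $|Q|=|K|/(1+\o^2)$. Then $u:=\F^{-1}(Q/K)$ is bounded by $1$, and $k\ast u=\F^{-1}Q$ is non-zero and vanishes on $(-\infty,0)$. This proves (ii). $\Box$

\subsection{Sufficient conditions}

In this subsection $\b\ge\a+1/2$, $\|K\|_\b\le1$, and $m:=\lfloor\b\rfloor$. We fix $x=k\ast u\in\X(K,\a)$ that vanishes on $(-\infty,0)$, and put
\[
X(z):=\int_0^\infty e^{izt}x(t)\,dt,\qquad z\in\C^+.
\]
This function is bounded on each half-plane $\Im z\ge s>0$. By Proposition \ref{propU}, our task is to show that $X\equiv0$. For $0<y\le1$, let
\[
\O(y):=y^{m+1}+\int\min(|yt|^{m+1},|yt|^\a)\,|k|(dt).
\]
Since $\a<\b<m+1$,
\begin{equation}\label{Om}
\O(y)\le2y^\b,\qquad\int_0^1\O(y)y^{-\b-1}dy<+\infty .
\end{equation}
Let $\mu(\o,y)$ be the least $\mu$ such that $|K|\le\mu$ on at least half, in measure, of $[\o-y,\o+y]$.

\begin{lemma}\label{lemL}
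There is a measurable function $g\ge0$ with $\sup_{0<y\le1}\|g(\cdot,y)\|_{L_2(\R)}<+\infty$ such that
\[
|X(\o+iy)|\le y^{-\a-1/2}\bigl(\mu(\o,y)+\O(y)\bigr)g(\o,y),\qquad\o\in\R,\quad0<y\le1.
\]
\end{lemma}

\pf{Lemma \ref{lemL}}
Take a Schwartz function $\varphi$ with $\varphi(t)=e^{-t}$ for $t\ge0$. Since $x$ vanishes on $(-\infty,0)$,
\[
X(\o+iy)=\iint e^{i\o(s+t)}\varphi(ys+yt)\,u(s)\,ds\,k(dt).
\]
Write $\varphi(a+b)=\Ind_{\{|b|\le1\}}\sum_{j=0}^m\varphi^{(j)}(a)b^j/j!+R(a,b)$. The norm of $(1+|a|)^\a R(a,b)$ in $L_2(da)$ is at most $C\min(|b|^{m+1},|b|^\a)$. We obtain $X(\o+iy)=\sum_{j=0}^mc_jU_j+E$, where
\[
c_j:=\frac1{j!}\int_{|t|\le1/y}(yt)^je^{i\o t}k(dt),\qquad U_j:=\int e^{i\o s}\varphi^{(j)}(ys)u(s)\,ds,
\]
and $E$ is the contribution of $R$. We have $|u(s)|\le y^{-\a}(1+|ys|)^\a$. Plancherel's theorem and Minkowski's inequality therefore give
\[
\|U_j\|_{L_2(d\o)}\le Cy^{-\a-1/2},\qquad\|E\|_{L_2(d\o)}\le Cy^{-\a-1/2}\O(y).
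\]
For $|\xi|\le1$, the polynomial $\sum_jc_j(i\xi)^j$ differs from $K(\o+y\xi)$ by at most $\O(y)$. By (A), $|c_j|\le C(\mu(\o,y)+\O(y))$. It remains to take $g:=y^{\a+1/2}(C\sum_j|U_j|+|E|/\O(y))$. $\Box$

\medskip
We pass from mean estimates to pointwise ones by the inequality
\begin{equation}\label{mean}
|X(z)|^2\le C\iint_{D(z)}|X(\xi+iv)|^2\,\frac{d\xi\,dv}{v^2},\qquad D(z):=\{\zeta:\ |\zeta-z|<\tfrac12\Im z\}.
\end{equation}

\pf{Theorem \ref{Th2}(i)}
For an integer $A\ge1$, let $\Gamma_A(\o):=\{\xi+iv:\ |\xi-\o|<Av,\ v<1\}$. By (\ref{Om}) and Fubini's theorem, the quantity
\begin{equation}\label{area}
\iint_{\Gamma_{3A}(\o)}\bigl(v^{-\b}\O(v)g(\xi,v)\bigr)^2\,\frac{d\xi\,dv}{v^2}
\end{equation}
is integrable in $\o$. Hence almost every point $\o$ of the set $\{K=0\}$ is a density point of this set at which (\ref{area}) is finite for all $A$. At such a point, $\mu(\xi,v)=0$ for all $\xi+iv\in\Gamma_{3A}(\o)$ with small $v$. If $z\in\Gamma_A(\o)$ is close to $\o$, then $D(z)\subset\Gamma_{3A}(\o)$. By Lemma \ref{lemL} and (\ref{mean}), $|X(z)|^2$ is then bounded by a constant times the part of the integral (\ref{area}) over $D(z)$. This tends to $0$ as $z\to\o$. By (B), $X\equiv0$. $\Box$

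\pf{Theorem \ref{Th1}}
Necessity is Proposition \ref{propU}(ii). Assume that $X\not\equiv0$. We show that $\log|K|$ is integrable for the measure $d\Pi:=d\o/(1+\o^2)$.

{\em Step 1: a stopping time.} There is $A\ge1$ such that, for every interval $I$ with $|I|\le1$:
\begin{itemize}
\item[(a)] if $\sup_I|K|\le A|I|^\b$, then $|K(\o)|\le C|I|^\b$ whenever $\dist(\o,I)\le4|I|$;
\item[(b)] if $\sup_I|K|>A|I|^\b$, then $|I|^{-1}\int_I\log|K|\ge\b\log|I|-C$.
\end{itemize}
Indeed, let $\o_I$ be the centre of $I$, let $f(\xi):=|I|^{-\b}K(\o_I+|I|\xi)$, and let $P$ be the Taylor polynomial of $f$ of degree $m$ at $0$. Since $|K^{(m)}(\o)-K^{(m)}(\o')|\le2|\o-\o'|^{\b-m}$, the norm of $f-P$ in $C^m[-5,5]$ is bounded by a constant $C'$ depending only on $\b$. All norms on polynomials of degree at most $m$ are equivalent, so (a) holds for any $A$.

In case (b), $Q:=\max_{|\xi|\le1/2}|P(\xi)|\ge A-C'$. By equivalence of norms again, $[-1/2,1/2]$ splits into a bounded number of intervals, on each of which $\Re(\theta P^{(j)})\ge Q/C_m$ for some $j\le m$ and some constant $\theta$ with $|\theta|=1$. If $A$ is large, then $\Re(\theta f^{(j)})\ge1$ there. For $j=0$ this gives $|f|\ge1$, and for $j\ge1$ we apply (C). Hence $\int_{-1/2}^{1/2}\log|f|\ge-C$, which is (b).

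For $n\ge0$, let $G_n$ be the union of those dyadic intervals of length $2^{-n}$ that, together with all their dyadic ancestors of length at most $1$, satisfy the hypothesis of (a). Then $\R=G_0\supset G_1\supset\cdots$. Put $\nu(\o):=\sup\{n:\ \o\in G_n\}\le+\infty$. The set $G_n\setminus G_{n+1}$ consists of dyadic intervals of length $2^{-n-1}$ to which (b) applies. Since $|K|\le1$, it suffices to prove that
\begin{equation}\label{nu}
\int\nu\,d\Pi<+\infty .
\end{equation}

{\em Step 2: a family of curves.} Choose $\eta>0$ such that $2\delta:=\b/(1+\eta)-\a-1/2>0$. Let $\psi\ge0$ be smooth, supported in $(-1,1)$, with integral $1$. Put $\psi_n(\o):=2^n\psi(2^n\o)$ and
\[
\phi:=c\sum_{n\ge1}2^{-n(1+\eta)}\,\psi_n\ast\Ind_{\{\dist(\cdot,G_n)>2^{-n}\}} .
\]
Then
\begin{equation}\label{phi}
0\le\phi(\o)\le c\,2^{-\nu(\o)},\qquad\phi(\o)\ge c\,2^{-n(1+\eta)}\ \hbox{ if }\ \dist(\o,G_n)>2^{1-n}.
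\end{equation}
Let $\phi(\o,y)$ be the Poisson extension of $\phi$. Since $\psi'$ and its Hilbert transform are integrable, the $n$th term contributes at most $Cc2^{-n\eta}$ to $|\nabla\phi|$. Fix $c\in(0,1/8)$ so small that $|\nabla\phi|\le1/2$.

Let $\Theta$ be analytic on $\C^+$ with $\Im\Theta(\o+iy)=y-\phi(\o,y)$. Then $|\Theta'-1|\le1/2$, so $\Theta$ is bi-Lipschitz. For $s>0$, the set $\{\Im\Theta=s\}$ is the graph of a $1$-Lipschitz function $y_s$, and
\begin{equation}\label{ys}
\tfrac23(\phi(\o)+s)\le y_s(\o)\le2(\phi(\o)+s).
\end{equation}
The map $\o\mapsto\Theta(\o+iy_s(\o))$ is bi-Lipschitz from $\R$ into $\R+is$, and hence is onto. Thus $\Theta$ maps $\{\Im\Theta>0\}$ conformally onto $\C^+$.

{\em Step 3: $X$ is small on the curves.} Let $s\le1/8$, $y=y_s(\o)$ and $z=\o+iy$. Then $y\le1/2$. Let $n$ be the largest non-negative integer with $c2^{-n(1+\eta)}>2y$, or $n=0$ if there is none. Then $y\le2^{-n}\le Cy^{1/(1+\eta)}$. By (\ref{phi}) and (\ref{ys}), $\dist(\o,G_n)\le2^{1-n}$. Hence (a) gives $|K|\le Cy^{\b/(1+\eta)}$ on $[\o-2y,\o+2y]$. By Lemma \ref{lemL}, $|X(\xi+iv)|\le Cv^{2\delta}g(\xi,v)$ on $D(z)$. Now (\ref{mean}) yields
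\begin{equation}\label{small}
|X(\o+iy_s(\o))|\le Cy_s(\o)^\delta g^*(\o),\qquad g^*(\o)^2:=\iint_{|\xi-\o|<v<1}v^{2\delta-2}g(\xi,v)^2\,d\xi\,dv .
\end{equation}
By Fubini's theorem, $g^*\in L_2(\R)$.

{\em Step 4.} The function $Y:=X\circ\Theta^{-1}$ is analytic on $\C^+$, is bounded on each half-plane $\Im\zeta\ge s>0$, and is not identically zero. Choose $\zeta_0$ with $\Im\zeta_0\ge1$ and $Y(\zeta_0)\ne0$. We apply the Poisson inequality for $\log|Y|$ in the half-plane $\Im\zeta>s$ and pass to the variable $\o$:
\[
\log|Y(\zeta_0)|\le\int\log|X(\o+iy_s(\o))|\,p_s(\o)\,d\Pi(\o).
\]
Here $1/C\le p_s\le C$ uniformly in $s\le1/8$, because the change of variable is uniformly bi-Lipschitz. By (\ref{small}), $\int\log(1/y_s)\,d\Pi\le C$ with $C$ independent of $s$. The integrand is positive, and $y_s\le2^{-\nu}+2s$. Letting $s\to0$ and using Fatou's lemma, we obtain (\ref{nu}). $\Box$

\subsection{A filter that rejects most frequencies}

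In this subsection we identify a sequence $(f_n)$ with the formal series $f=\sum f_ne^{in\o}$, so that convolution is written as a product. We put $[f]:=\sup_n|f_n|$.

\begin{lemma}\label{lemC}
Let $0<\g<1/2$ and $\lambda:=(1/2-\g)/3$. For every large integer $B$, there are a smooth $2\pi$-periodic function $f$ and a trigonometric polynomial $w$ with spectrum in $[B/4,B/2]$ such that $f$ vanishes outside a set of relative measure at most $4B^{-\lambda}$, and
\[
[w]\le B^{-\g-\lambda},\qquad[\,|w|^2-1]\le2B^{-\g-\lambda},\qquad\|f-w\|_A\le C_AB^{-A}\quad\forall A\ge0 .
\]
The constants $C_A$ do not depend on $B$.
\end{lemma}

\pf{Lemma \ref{lemC}}
Let $\theta:=B^{-\lambda}$, and let $p$ be a multiple of $4$ in $[B^{1-\lambda}/2,B^{1-\lambda}]$. Let $c_0,\dots,c_{p-1}$ be independent and equal to $1,-1,0$ with probabilities $\theta/2,\theta/2,1-\theta$. By (E), there is a choice for which the sums
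\[
s_n:=\sum_{l=0}^{p-1}i^lc_l\,e(-nl/p),\qquad s'_n:=\sum_{l=0}^{p-1}(c_l^2-\theta)\,e(-nl/p)
\]
are at most $4\sqrt{p\log p}$ in modulus for all $n$. In particular, $q:=\sum c_l^2\in[\theta p/2,2\theta p]$. Extend $c_l$ to $\ZZ$ with period $p$. Take a real $\psi\in C_c^\infty(-1,1)$ with $\sum_l\psi(\cdot-l)^2=1$, let $n_0:=\lfloor3B/8\rfloor$, and put
\[
f(\o):=e^{in_0\o}\sqrt{p/q}\,\sum_{l\in\ZZ}i^lc_l\,\psi\Bigl(\frac{p\o}{2\pi}-l\Bigr).
\]
The support of $f$ has relative measure at most $2q/p\le4\theta$. With $\tilde\psi(\xi):=\int\psi(s)e(-\xi s)ds$, we have
\[
f_{n_0+n}=(pq)^{-1/2}\tilde\psi(n/p)\,s_n .
\]
Only neighbouring terms of the sum overlap, and one of them is real while the other is imaginary. Hence $|f|^2=(p/q)\sum_lc_l^2\psi(p\o/2\pi-l)^2$. This function has mean $1$. Its coefficients at non-zero multiples of $p$ vanish, because $\widetilde{\psi^2}$ vanishes at non-zero integers. Its other coefficients are $q^{-1}\widetilde{\psi^2}(n/p)s'_n$. Therefore both $[f]$ and $[\,|f|^2-1]$ are at most $C\theta^{-1}\sqrt{(\log p)/p}$, which is less than $B^{-\g-\lambda}$ for large $B$.

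Let $w$ be the part of the Fourier series of $f$ with indices in $[B/4,B/2]$. For an omitted index $n_0+n$, we have $|n|\ge B/9$, and so $|n|/p\ge|n|^\lambda/9$. Also, $|f_{n_0+n}|\le|\tilde\psi(n/p)|$. The rapid decay of $\tilde\psi$ now gives the estimate for $f-w$. Finally, $[\,|f|^2-|w|^2]\le2\|f-w\|_0$. $\Box$

\pf{Theorem \ref{Th3}}
Choose $\g\in(\b-\a,1/2)$ and $\eta>0$ such that $\g(1+\eta)\le1/2$ and $\b+2\eta\le\a+\g$. Let $N_0$ be a large integer, and let
\[
B_j:=\lceil N_j^\eta\rceil,\qquad N_{j+1}:=B_jN_j,\qquad a_j:=N_{j+1}^{-\a-\g},\qquad j\ge0.
\]
Let $f_j,w_j$ be given by Lemma \ref{lemC} with $B=B_j$. Put
\[
F_j(\o):=f_j(N_j\o),\qquad W_j(\o):=w_j(N_j\o),\qquad K:=\sum_{j\ge0}a_j\overline{F_j}.
\]
We have $a_j\|F_j\|_\b\le Ca_jN_j^\b B_j^{\b+1}\le CN_j^{-\eta}$, so $K\in\B_\b$. The sum $\sum_jB_j^{-\lambda}$ tends to $0$ as $N_0\to+\infty$. This gives (i).

To prove (ii), we may take $T=0$. Let $P$ denote restriction of a sequence to $n\le0$. Split a sequence $r=(r_n)_{n\le0}$ as $\sum_jr^{(j)}$, where $r^{(0)}$ is supported on $(-N_0,0]$ and $r^{(j)}$ on $(-N_j,-N_{j-1}]$. Let $Y$ be the Banach space with the norm $\|r\|_Y:=\sup_jN_j^\g[r^{(j)}]$. Since $N_j\le2N_{j-1}^{1+\eta}$,
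\begin{equation}\label{Y}
\|r\|_Y\le2N_0\sup_{n\le0}(1+|n|)^{1/2}|r_n|.
\end{equation}
We use two simple facts. If $r$ is supported on $(-N_j,0]$, then $\|r\|_Y\le N_j^\g[r]$. If $F$ has spectrum in $N\ZZ$ and $r$ is supported on $N$ consecutive integers, then $[Fr]\le[F][r]$.

Define a linear map $S$ on $Y$ by
\[
u=Sr:=\sum_{j\ge0}u^{(j)},\qquad u^{(j)}:=a_j^{-1}W_jr^{(j)}.
\]
Let $\|r\|_Y\le1$. Then $u^{(j)}$ is supported on $[N_{j+1}/5,N_{j+1}/2]$, and $[u^{(j)}]\le N_{j+1}^\a$. These supports are disjoint. Hence $u$ is supported on $n>0$, and $|u_n|\le(5n)^\a$.

For $l>j$, the sequence $\overline{W_j}u^{(l)}$ is supported on $n>0$. Therefore
\[
P(a_j\overline{F_j}u)-r^{(j)}
=P\bigl((|W_j|^2-1)r^{(j)}\bigr)+P\Bigl(a_j\overline{W_j}\sum_{l<j}u^{(l)}\Bigr)+P(a_j\tau u),
\qquad\tau:=\overline{F_j}-\overline{W_j}.
\]
The first two terms are supported on $(-N_{j+1},0]$. Their coefficients are bounded by $2B_j^{-\g-\lambda}N_j^{-\g}$ and $a_jB_j^{-\g-\lambda}N_j^\a$, respectively. So their norms in $Y$ are at most $2B_j^{-\lambda}$ and $B_j^{-\lambda}$. For the third term, note that $(1+|n|)\,l^\a\le(1+|n-l|)^{\a+1}$ when $n\le0<l$. By (\ref{Y}) and Lemma \ref{lemC}, its norm is at most
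\[
CN_0\|\tau\|_{\a+1}\le C_AN_j^{\a+2}B_j^{-A}\le B_j^{-\lambda},
\]
if we take first $A$ and then $N_0$ large enough. Summing over $j$, we get
\[
\|P(KSr)-r\|_Y\le4\sum_jB_j^{-\lambda}\le1/2 .
\]
Thus the operator $r\mapsto P(KSr)$ is invertible on $Y$. Together with (\ref{Y}), this proves (ii).

Finally, take $r_0=1$ and $r_n=0$ for $n<0$. For the input $u(t):=u_{\lfloor t\rfloor}$, the output vanishes on $(-\infty,0)$ and equals $1$ on $[0,1)$. By Proposition \ref{propU}(i), $\X(K,\a)$ is not predictable. $\Box$

\subsection{The critical exponent and the role of the phase}

Theorems \ref{Th2}(ii) and \ref{Th4} come from one construction. Let $\a\le\b\le\a+1/2$. Fix an integer $m\ge\a+6$, and put
\[
\eta:=\frac{\a+1/2-\b}{3m},\qquad\b_1:=\b,\qquad\b_2:=\a+\frac12+\eta .
\]
Fix a function $\chi:\R\to[0,1]$ that equals $0$ for $|\o|\le1$, equals $(|\o|-1)^m$ for $1\le|\o|\le3/2$, equals $1$ for $|\o|\ge2$, and is smooth and positive for $|\o|>1$. The functions $1-\chi$ and $(1-\o^2)_+^m$ have compact support and bounded $m$th derivative, so they belong to $\B_{\b_2}$.

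For a positive measure $\sigma=\sum s_\xi\delta_\xi$ with finitely many atoms, consider the inner function
\[
S_\sigma(\o):=\exp\Bigl(-i\sum\frac{s_\xi}{\o-\xi}\Bigr).
\]
We call $(K_1,K_2,U,\sigma)$ {\em admissible} if:
\begin{itemize}
\item $|K_1|=|K_2|\le1$ on $\R$, and $K_1U/S_\sigma\in H^\infty$;
\item near each atom $\xi$, the functions $K_1/(\o-\xi)^m$, $K_2/(\o-\xi)^m$ and $U/S_\sigma$ are $C^\infty$.
\end{itemize}
We will repeatedly split an atom into many smaller ones. Each splitting lowers $\int\log|K_1|$ by an amount much larger than the mass that is lost. The next lemma supplies the pieces.

\begin{lemma}\label{lemB}
For every integer $M\ge2$ there is $\Lambda\in[2M,2M+C]$, and for every $n\ge1$ there is an admissible quadruple $(L_1,L_2,Z,\tau)$, such that the following holds.
\begin{itemize}
\item[(i)] For $j=1,2$, we have $L_j=\chi$ outside $(-1,1)$, $|L_j|\le M^{-n/2}$ on $(-1,1)$, and $\|L_j-\chi\|_{\b_j}\le C2^{-n}$.
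\item[(ii)] $Z$ is bounded, $|Z|\le C$ outside $(-1,1)$, and $\|\F^{-1}(Z\Ind_{(-1,1)})\|_{\LL}\le C_M2^{-n}$.
\item[(iii)] $Z$ is smooth outside $[-2,2]$, and $Z(n\Lambda\o)\to e^{-i/\o}$ as $n\to+\infty$ for every real $\o\ne0$.
\item[(iv)] $\tau$ is supported in $(-1,1)$ and has total mass at least $2M(n-1)$.
\end{itemize}
Here $C$ is independent of $M$ and $n$, and $C_M$ is independent of $n$.
\end{lemma}

\pf{Lemma \ref{lemB}}
In this proof, $f_j$ denotes the coefficient of $e(j\o)$ in a $1$-periodic function $f$. Put $N:=M^n$ and
\[
b(\o):=\Bigl(\frac{\o(\o-1/2)}{(\o+i)(\o-1/2+i)}\Bigr)^{2m}e^{-iM/\o},\qquad g(\o):=(1-e(2\o))^m,
\]
\[
v(\o):=g(\o)\bigl(e^{2\pi}-e^{-2\pi}e(2\o)\bigr)^{-2m}e^{-i\pi M\cot\pi\o}.
\]
These functions belong to $H^\infty$, and $|b|\le1$. The product formula for the sine and the partial fraction expansion of the cotangent give
\begin{equation}\label{prod}
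\lim_{L\to\infty}\prod_{|l|\le L}b(\o-l)=\Bigl(\frac{\sin2\pi\o}{\sin2\pi(\o+i)}\Bigr)^{2m}e^{-i\pi M\cot\pi\o}=g(\o)v(\o).
\end{equation}

{\em Step 1: a function with small coefficients.} On $(0,1)$, the phase $\phi:=-\pi M\cot\pi\o$ satisfies $|\phi''|\ge M|\o-1/2|$. Since $g$ has zeros of order $m\ge6$ at $0$, $1/2$ and $1$, we have $v\in C^2(\R)$. Moreover, both $v$ and $M^{-2}v''$ equal $e^{i\phi}$ times an amplitude that vanishes at $1/2$ and is bounded in $C^1[0,1]$ uniformly in $M$. By (D), the set $2^{-l-1}\le|\o-1/2|<2^{-l}$ contributes at most $C(M2^{-l})^{-1/2}2^{-l}$ to any Fourier coefficient of these two functions. Summing over $l\ge1$, we get $|v_j|\le CM^{-1/2}(1+|j|/M)^{-2}$. Hence
\[
\sup_j\sum_{l\in\ZZ}|v_{j-Ml}|\le C_0M^{-1/2},
\]
with $C_0$ independent of $M$. It follows that the coefficients of $v(\o)f(M\o)$ are bounded by $C_0M^{-1/2}\sup_j|f_j|$.

Let $D:=\lceil N^{3\eta}\rceil$ and
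\[
W(\o):=e(\o)\Bigl(\frac{2e(\o)-1}{2-e(\o)}\Bigr)^D,\qquad V(\o):=W(N\o)\prod_{k=0}^{n-1}v(M^k\o).
\]
On $\R$, the fraction equals $e^{i\vartheta(\o)}$ with $\vartheta'=6\pi/(5-4\cos2\pi\o)$. Since $\vartheta''$ and $\vartheta'''$ have no common zero, (D) gives $|W_j|\le CD^{-1/3}$. Since $|W^{(m)}|\le CD^m$, we also have $\|W\|_\b\le CD^m$. Further, $W_j=0$ for $j\le0$ and $v_j=0$ for $j<0$. Therefore
\begin{equation}\label{V}
|V_j|\le CC_0^nN^{-1/2-\eta}\ \hbox{ for all }j,\qquad V_j=0\ \hbox{ for }j<N .
\end{equation}

{\em Step 2: the functions $L_j$.} Let $G(\o):=\prod_{k=0}^{n-1}g(M^k\o)$ and $a:=2^{-(m+1)n}N^{-\b_2}$. Put
\[
L_1:=\chi+a(1-\o^2)_+^m\,G(\o)\overline{W(N\o)},\qquad L_2:=\chi+a(1-\o^2)_+^m\,G(\o).
\]
The polynomial $G$ has degree at most $2mN$, and $\sum|G_j|\le2^{mn}$. Hence $\|G\|_{\b_2}\le C2^{mn}N^{\b_2}$ and
\[
\|G\,\overline{W(N\cdot)}\|_{\b_1}\le C2^{mn}N^\b D^m\le C2^{mn}N^{\b_2}.
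\]
This gives (i), and clearly $|L_1|=|L_2|\le1$.

{\em Step 3: the function $Z$.} Let $J_k:=\{l\in\ZZ:\ |l|\le M^k+M^{k-1}\}$. For a constant $A\ge1$ chosen below, put
\[
\Phi(\o):=\Bigl(\frac{\o^2-1}{(\o+i)^2}\Bigr)^{2m}\Bigl(\frac{\o}{\o+iA}\Bigr)^n\prod_{k=0}^{n-1}\prod_{l\in J_k}b(M^k\o-l),\qquad Z:=\Phi/L_1 .
\]
Every factor of $\Phi$ is bounded by $1$ on $\C^+$. Because of the first factor, $|Z|\le C$ outside $(-1,1)$.

Let $T_k(\o)$ be the symmetric product of $b(M^k\o-l)$ over $l\notin J_k$. By (\ref{prod}), $Z\Ind_{(-1,1)}=a^{-1}VR$, where
\[
R(\o):=\frac{(1-\o^2)^m}{(\o+i)^{4m}}\Bigl(\frac{\o}{\o+iA}\Bigr)^n\prod_{k=0}^{n-1}T_k(\o)^{-1}\quad\hbox{for }|\o|<1,
\]
and $R=0$ elsewhere. For $|\o|\le1$ and $l\notin J_k$, we have $|M^k\o-l|\ge|l|-M^k\ge\max(1,M^{k-1})$. For real $t$ with $|t|\ge1$,
\[
\bigl|\log|b(t)|\bigr|\le Ct^{-2},\qquad|(\log b)^{(j)}(t)|\le C_M|t|^{-j-1},\quad1\le j\le m.
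\]
The first constant is independent of $M$, because $|e^{-iM/t}|=1$. Summing over $l$, we find that on $[-1,1]$
\[
|T_k|^{-1}\le C_1,\qquad|(\log T_k)^{(j)}|\le C_M,\quad1\le j\le m,
\]
for all $k$, with $C_1$ independent of $M$. Hence the derivatives of $R$ up to order $m$ are bounded by $C_Mn^m(C_1/A)^n$, and
\[
|\F^{-1}R(t)|\le C_Mn^m(C_1/A)^n(1+|t|)^{-m}.
\]
Now $\F^{-1}(VR)(t)=\sum_{j\ge N}V_j\,\F^{-1}R(t-2\pi j)$. For $j\ge N$, we have $N^\a\le(1+|t|)^\a(1+|t-2\pi j|)^\a$. Using (\ref{V}) and the definitions of $a$ and $\b_2$, we obtain
\[
\|\F^{-1}(Z\Ind_{(-1,1)})\|_{\LL}\le C_Mn^m\Bigl(\frac{C_0C_1}{A}\Bigr)^na^{-1}N^{-\a-1/2-\eta}
=C_Mn^m\Bigl(\frac{2^{m+1}C_0C_1}{A}\Bigr)^n .
\]
We take $A:=1+2^{m+3}C_0C_1$, which does not depend on $M$. This gives (ii).

{\em Step 4: behaviour at infinity and the atoms.} For $|\o|>2$, the function $Z=\Phi$ is smooth. We have $\log b(t)=-i(M+4m)/t+O(t^{-2})$, and $J_k$ has $2(1+1/M)M^k+O(1)$ elements. Hence, for large $|\o|$,
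\[
\log\Phi(\o)=-\frac{in\Lambda}{\o}+O\Bigl(\frac1{|\o|}+\frac n{\o^2}\Bigr),\qquad\Lambda:=A+2\Bigl(1+\frac1M\Bigr)(M+4m),
\]
where the implied constant may depend on $M$ but not on $n$. This gives (iii) and the bounds for $\Lambda$. Finally, let
\[
\tau:=\sum_{k=0}^{n-1}\sum_{|l|<M^k}M^{1-k}\delta_{l/M^k}.
\]
Its mass is $M\sum_k(2-M^{-k})\ge2M(n-1)$. The function $S_\tau$ is the product of those exponential factors of $\Phi$ whose singularity lies in $(-1,1)$. So $L_1Z/S_\tau=\Phi/S_\tau\in H^\infty$, and $Z/S_\tau=a^{-1}RV/S_\tau$ is smooth on $(-1,1)$. Also, $G$ has a zero of order at least $m$ at each atom. Hence the quadruple is admissible. $\Box$

\pf{Theorem \ref{Th2}(ii) and Theorem \ref{Th4}}
{\em Step 1: splitting an atom.} Let $(K_1,K_2,U,\sigma)$ be admissible, with $K_j\in\B_{\b_j}$, $U\in L_1(\R)$, and all atoms in $(-1,1)$. Consider one atom, of mass $s$. To simplify notation, assume that it lies at $0$; translations in $\o$ do not change the norms involved. Fix $M$. Take the quadruple of Lemma \ref{lemB} with a large $n\ge M$, put $\ell:=s/(n\Lambda)$, and define
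\[
K_j'(\o):=K_j(\o)L_j(\o/\ell),\qquad U'(\o):=U(\o)e^{is/\o}Z(\o/\ell),\qquad\sigma':=\sigma-s\delta_0+\tau_\ell .
\]
Here $\tau_\ell$ is obtained from $\tau$ by multiplying the positions and the masses of the atoms by $\ell$, so that $S_{\tau_\ell}(\o)=S_\tau(\o/\ell)$.

There are $\kappa,\kappa_1,\kappa_2\in C_c^\infty(\R)$ such that $Ue^{is/\o}=\kappa$ and $K_j=\o^m\kappa_j$ in a neighbourhood of $0$ that lies in $(-1,1)$ and contains no other atom. For large $n$, this neighbourhood contains $[-2\ell,2\ell]$. The new quadruple is then admissible, and $U'\in L_1(\R)$.

We claim that, as $n\to+\infty$,
\begin{equation}\label{close}
\|K_j'-K_j\|_{\b_j}\to0,\quad j=1,2,\qquad\|\F^{-1}(U'-U)\|_{\LL}\to0 .
\end{equation}
With $H(\o):=\o^m(\chi(\o)-1)$, we have
\[
K_j'-K_j=\ell^m\kappa_j\,H(\cdot/\ell)+K_j\cdot(L_j-\chi)(\cdot/\ell).
\]
For $\ell\le1$, replacing $\o$ by $\o/\ell$ increases the norm in $\B_{\b_j}$ by a factor of at most $\ell^{-\b_j}$. So the norm of the right side is $O(\ell^{m-\b_j}+\ell^{-\b_j}2^{-n})$, which tends to $0$. Next, $(U'-U)\Ind_{\{|\o|\ge\ell\}}\to0$ in $L_1(\R)$ by Lemma \ref{lemB}(ii),(iii) and dominated convergence. Also, $U\Ind_{\{|\o|<\ell\}}\to0$ in $L_1(\R)$. The remaining part is $U'\Ind_{\{|\o|<\ell\}}=\kappa\cdot(Z\Ind_{(-1,1)})(\cdot/\ell)$. Its inverse transform has norm at most $\|\kappa\|_\a C_M2^{-n}$ in $\LL$. This proves (\ref{close}).

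By Lemma \ref{lemB}(i),(iv), the total mass $s'$ of the new atoms and the new factor satisfy
\begin{equation}\label{gain}
s'\ge s\,\frac{2M}{2M+C}\Bigl(1-\frac1M\Bigr),\qquad\int_{-\ell}^\ell\log|L_j(\o/\ell)|\,d\o\le-\ell n\log M\le-\frac{s\log M}{2M+C}.
\end{equation}

{\em Step 2: iteration.} Start from the admissible quadruple
\[
K_1=K_2=\frac{\o^m}{(\o+i)^{m+1}},\qquad U=\frac{e^{-i/\o}}{(\o+i)^2},\qquad\sigma=\delta_0 .
\]
In round $\nu=1,2,\dots$, split one after another all the atoms present at the beginning of the round, using $M=M_\nu:=\lceil(\nu+2)\log^2(\nu+2)\rceil$. Note that
\[
\sum_\nu\frac1{M_\nu}<+\infty,\qquad\sum_\nu\frac{\log M_\nu}{M_\nu}=+\infty .
\]
By (\ref{close}), we can choose $n$ at each splitting so that the changes of $K_j$ in $\B_{\b_j}$ and of $\F^{-1}U$ in $\LL$ have norms with an arbitrarily small sum. Denote the limits by $K_j=\F k_j$ and $u$. Then $|K_1|=|K_2|$.

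At each finite stage, $K_1U\in H^\infty\cap L_1(\R)\subset H^1$. So the output $\F^{-1}(K_1U)$ vanishes on $(-\infty,0)$. These outputs converge in $\LL$ to $x=k_1\ast u$. The initial output is non-zero, so $x\ne0$ if the sum of the changes is small enough. By Proposition \ref{propU}(i), $\X(K_1,\a)$ is not predictable.

By the first inequality in (\ref{gain}), the total mass of the atoms stays above some $s_*>0$. All the factors $L_j$ are bounded by $1$, so the second inequality gives
\[
\int_{-1}^1\log|K_j|\,d\o\le-s_*\sum_\nu\frac{\log M_\nu}{2M_\nu+C}=-\infty .
\]
Thus $K_1$ and $K_2$ satisfy (\ref{Krein}). For $\b=\a+1/2$, the function $K_1$ proves Theorem \ref{Th2}(ii). For $\b<\a+1/2$, we have $K_2\in\B_{\b_2}\subset\B_\b$ with $\b_2>\a+1/2$. Then $\X(K_2,\a)$ is predictable by Theorem \ref{Th1}, which proves Theorem \ref{Th4}. $\Box$

\subsection{The corollaries}

\pf{Corollary \ref{corP}}
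The function $K-1$ is smooth, and its $j$th derivative is $O(|\o|^{-q-j})$ at infinity. In a smooth dyadic partition of $K-1$, the piece with $|\o|\asymp2^l$ therefore has norm $O(2^{-lq})$ in $\B_\b$. Hence $K\in\B_\b$ for all $\b$. Condition (\ref{Krein}) holds exactly when $q\ge1$, and Theorem \ref{Th1} applies. $\Box$

\pf{Corollary \ref{corD}}
By the Hahn--Banach theorem, $\Delta_\a(K)>0$ if and only if some sequence $u_n=O((1+|n|)^\a)$ produces an output with $x_0=1$ and $x_n=0$ for $n<0$. Together with Theorem \ref{Th3}(ii), this proves the second assertion. If such a sequence exists, the input $u_{\lfloor t\rfloor}$ shows that $\X(K,\a)$ is not predictable. For $\b>\a+1/2$, Theorem \ref{Th1} then implies that $\log|K|$ is integrable over a period. Conversely, Jensen's inequality gives $\|pK\|_\a\ge\sup|pK|\ge\exp\bigl(\frac1{2\pi}\int_0^{2\pi}\log|K|\,d\o\bigr)$. $\Box$

\section{Concluding remarks and further research}

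\begin{enumerate}
\item For a function $k\in\rho L_1(\R)$, Proposition \ref{propU}(i) shows that predictability is equivalent to translation invariance of the closed span of $\{k(\cdot-s)\}_{s\ge0}$ in $\rho L_1(\R)$. Theorem \ref{Th1} is therefore also a closure theorem for one-sided translates in these algebras, including $L_1(\R)$, under the stated moment condition.
\item The predictors here are obtained by duality. Unlike those of \cite{D24}, they are not given by a closed formula. They can be found by minimizing the convex functional $\|\rho^{-1}((h-\w h)\ast k)\|_{L_1}$ over causal kernels $\w h$. We have not estimated how their memory and their sensitivity to noise depend on $\e$.
\item Theorem \ref{Th4} does not cover $\b=\a+1/2$. It remains open whether, at this exponent, predictability is characterized by some condition on $|K|$ stronger than (\ref{Krein}).
\item Only polynomial weights were considered. It would be interesting to find, for general transfer functions, what replaces the additional half moment when the signals grow faster than any power.
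\end{enumerate}

\end{document}
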